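# Job Priorities under Discrete Earliness and Tardiness: A Proof without Cases

Claude

*Autonomous unpublished manuscript*

This note concerns the single machine problem with staircase earliness and tardiness penalties of Harhalakis, Nagi and Proth. Their job priority theorem compares two jobs of equal length. If one has no later due date, no larger earliness weight and no smaller tardiness weight than the other, then it goes first in some optimal schedule. The original proof treats six cases. We obtain the full theorem from one inequality between the steps of the two staircases. We also give a short proof of their NP-completeness result, in the strong sense when the number of periods is part of the input.

**Key words :** Single Machine Sequencing, Earliness and Tardiness, Dominance Rules, NP-completeness.

## 1 Introduction

Exact scheduling algorithms depend on dominance rules, which fix the order of some pairs of jobs before the search begins. Emmons (1969) gives such rules for total tardiness, and Rinnooy Kan *et al* (1975) extend them to nondecreasing job costs. When earliness is penalized as well, job costs are no longer monotone. Baker and Scudder (1990) survey these models.

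Harhalakis *et al* (1992) measure earliness and tardiness in whole periods. They establish two principal results: the problem is NP-complete, and certain jobs of equal length can be ordered in advance. We take the second, their Theorem 1, as the main theorem. It requires the longer argument, and it supplies the precedence relations for their branch-and-bound scheme. Their proof interchanges two jobs, following Garey *et al* (1988). It then computes the change in cost separately for six arrangements of two due dates and two completion periods. We know of no other published proof of this statement.

We keep the interchange, but account for its cost one period boundary at a time. The two jobs cross the same boundaries in opposite directions, and no boundary contributes an increase. The positions of the completion periods relative to the due dates are never examined, so all six computations disappear.

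The underlying principle is classical. Rinnooy Kan *et al* (1975) order two jobs with nondecreasing costs by using the monotonicity of the difference of their cost functions. The resulting exchange inequality is of Monge type (Hoffman 1963). Verma and Dessouky (1998) use a related dominance condition for unit-time jobs with continuous earliness and tardiness penalties; we have not compared our argument with their proofs. What we offer is a shorter proof of the staircase theorem, and we claim no new exchange principle.

For NP-completeness the gain is smaller. The knapsack restriction of Harhalakis *et al* is essentially the job sequencing reduction of Karp (1972), and we do not shorten it. We give a reduction of similar length that also yields strong NP-hardness, using the familiar device of weights equal to processing times (Karp 1972, Lenstra *et al* 1977). Lee and Li (1996) prove strong NP-hardness for a related problem with equally spaced due dates, and Hall *et al* (2001) study the complexity of fixed delivery date models, so we claim no priority for this strengthening. For membership in NP, a standard rounding argument removes the need for an algorithm that turns completion periods into a schedule.

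Section 2 fixes the notation. Section 3 treats NP-completeness. Section 4, which is independent of section 3, proves the main theorem, and section 5 concludes.

## 2 Problem Formulation

The horizon consists of $z$ periods of length $\Delta$. Job $i$, for $i=1,\dots,N$, has a processing time $0<t_i<\Delta$, a due date $d_i\in\{1,\dots,z\}$, an earliness weight $w_i^+>0$ and a tardiness weight $w_i^->0$. A schedule $S$ is a list of real completion times satisfying

$$C_i\ge t_i\ \text{ for all } i,\qquad C_r+t_s\le C_s\ \text{ or }\ C_s+t_r\le C_r\ \text{ for all } r\ne s. \tag{2.1}$$

Thus idle time is allowed and preemption is not. All time after the horizon counts as period $z+1$, so job $i$ is completed in period

$$x_i=\min\{\lceil C_i/\Delta\rceil,\ z+1\}. \tag{2.2}$$

With $(a)^+=\max\{a,0\}$, the objective is to minimize

$$\mathrm{Cost}(S)=\sum_{i=1}^N f_i(x_i),\qquad f_i(x)=w_i^+(d_i-x)^++w_i^-(x-d_i)^+. \tag{2.3}$$

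The cost takes finitely many values, so an optimal schedule exists.

Moving the completion of job $i$ from period $k$ to period $k+1$ changes its penalty by the *step*

$$s_i(k)=f_i(k+1)-f_i(k)=\begin{cases}-w_i^+ & \text{if } k<d_i,\\ \phantom{-}w_i^- & \text{if } k\ge d_i.\end{cases} \tag{2.4}$$

## 3 NP-completeness

Let $\mathcal D$ be the problem of deciding whether some schedule costs at most $F$, all data being rational and written in binary.

**(1) Problem $\mathcal D$ belongs to NP.**

*Proof :* Scale time so that $\Delta$ and the $t_i$ are integers. In any schedule, replacing each $C_i$ by $\lceil C_i\rceil$ preserves (2.1) and every $x_i$. So does rescheduling the jobs of period $z+1$ consecutively from time $z\Delta$. Hence every attainable cost is attained with integer completion times at most $z\Delta+\sum_i t_i$. These form a certificate of polynomial size, which is checked by (2.1)–(2.3).

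Q.E.D.

**(2) Problem $\mathcal D$ is NP-hard for $z=1$, and strongly NP-hard when $z$ is part of the input.**

*Proof :* Given integers $m\ge2$ and $B$, and positive integers $a_1,\dots,a_N<B$ with sum $mB$, ask whether the $a_i$ can be split into $m$ groups of sum $B$. This question is NP-hard for $m=2$, where it is PARTITION (Karp 1972). It is strongly NP-hard in general, since it includes 3-PARTITION (Garey and Johnson 1979). Put

$$\Delta=B,\qquad z=m-1,\qquad d_i=1,\qquad t_i=w_i^+=w_i^-=a_i,\qquad F=Bm(m-1)/2.$$

Job $i$ pays $a_i$ for each $k\in\{1,\dots,z\}$ with $C_i>kB$. The jobs completed by time $kB$ have total length at most $kB$. Therefore

$$\mathrm{Cost}(S)=\sum_{k=1}^{m-1}\ \sum_{i:\,C_i>kB}a_i\ \ge\ \sum_{k=1}^{m-1}(m-k)B=F. \tag{3.1}$$

Equality holds exactly when, for each $k$, the jobs completed by time $kB$ have total length $kB$. In that event the $m$ completion periods split the $a_i$ as required. Conversely, processing the groups of a valid split one after another from time $0$ gives equality. The construction takes polynomial time, and its numbers are bounded by a polynomial in $m$ and $B$.

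Q.E.D.

## 4 Results on Job Priorities

**Theorem 1** (Harhalakis *et al* 1992)**:**

Let $i$ and $j$ be distinct jobs with

$$t_i=t_j,\qquad d_i\ge d_j,\qquad w_i^+\ge w_j^+,\qquad w_i^-\le w_j^-. \tag{4.1}$$

Then $j$ precedes $i$, and hence $x_j\le x_i$, in some optimal schedule.

*Proof :* The step (2.4) cannot decrease when the earliness weight is lowered or the tardiness weight is raised. Nor can it decrease when the due date is lowered, since this can only turn a negative step into a positive one. These three changes take the data of $i$ to those of $j$, so

$$s_i(k)\le s_j(k)\quad\text{for every } k. \tag{4.2}$$

Suppose that $i$ precedes $j$ in an optimal schedule, and interchange them. Since $t_i=t_j$, the result is feasible and no other job moves. Job $i$ goes from period $x_i$ to period $x_j\ge x_i$, and job $j$ goes the opposite way. The cost therefore changes by

$$\sum_{x_i\le k<x_j}\bigl(s_i(k)-s_j(k)\bigr)\le 0. \tag{4.3}$$

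The new schedule is thus optimal, and in it $j$ precedes $i$.

Q.E.D.

*Note 1:* The word "some" cannot be replaced by "every". Take $z=1$, $\Delta=3$ and two identical jobs of length $2$. They are completed in different periods in every optimal schedule, and either may go first. If both weight inequalities in (4.1) are strict, however, then (4.2) is strict, and (4.3) gives $x_j\le x_i$ in every optimal schedule.

*Note 2:* The proof uses (2.2) only through the fact that the completion period is a nondecreasing function of the completion time, the same for all jobs. It does not use $t_i<\Delta$. It therefore also covers the periods of unequal length considered by Harhalakis *et al*.

A search procedure needs all these priorities to hold in a single schedule. Harhalakis *et al* appeal to repeated interchanges for this, and the following corollary supplies the details. Number the jobs in nondecreasing lexicographic order of $(d_i,w_i^+,-w_i^-)$. Then (4.1) implies $j<i$, unless the two jobs have identical data, in which case the numbering breaks the tie.

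**Corollary 1:**

With this numbering, some optimal schedule has $x_j\le x_i$ for all pairs $j<i$ that satisfy (4.1).

*Proof :* Among the optimal schedules, choose one that maximizes the bounded integer $\sum_r r\,x_r$. Suppose that such a pair has $x_i<x_j$. Interchanging it preserves optimality, by (4.3), and raises the sum by $(i-j)(x_j-x_i)>0$. This contradicts the choice of schedule.

Q.E.D.

## 5 Conclusions

The job priority theorem rests on one fact: each step of one job's staircase is at most the corresponding step of the other's. Summing this inequality over the boundaries crossed in an interchange proves the theorem at full strength, with no auxiliary lemma and no cited result. Counting cost by boundaries also gives a short proof of strong NP-hardness when the number of periods is part of the input.
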